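# Extragradient techniques for minimum-norm solutions of equilibrium and fixed-point problems: linear and root-exponential rates under an error bound and finitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimum-norm common solution of a pseudomonotone, Lipschitz-type equilibrium problem and a fixed-point problem for a demicontractive mapping in a real Hilbert space. The Mann-type extragradient method of Panyanak, Khunpanuk, Pholasa and Pakkaranang targets this point, but its errors are not summable unless the point is the origin. We give a method that converges strongly under the same hypotheses, stores a fixed number of vectors, and needs no Lipschitz or error-bound constants. Under a local error bound, its error after $k$ iterations is $O(k^{-1/2})$. Suppose also that, near the limit, the solution set is cut out of a closed affine subspace by finitely many smooth convex inequalities satisfying a Slater condition. Then the error is $O(e^{-c\sqrt k})$, and it is $O(e^{-ck})$ if the inequalities are affine. The method is not given these inequalities, and neither uniqueness nor strict complementarity is assumed. For deterministic linear-span methods we prove matching lower bounds, up to a logarithmic factor in the first case and the value of $c$ in the other two.

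**MSC:** 47H09; 47J20; 47J25; 65K15; 90C25

**Keywords:** Equilibrium problem; Extragradient method; Demicontractive mapping; Minimum-norm solution; Linear convergence; Lower bounds

## 1 Introduction

Optimization problems, variational inequalities and Nash games can all be written as equilibrium problems [3]. Let $\mathcal M$ be a nonempty closed convex subset of a real Hilbert space $\mathcal Y$, and let $\mathcal L:\mathcal M\times\mathcal M\to\mathbb R$ satisfy $\mathcal L(x,x)=0$. The *equilibrium problem* asks for $s\in\mathcal M$ such that

$$\mathcal L(s,q)\ge 0,\quad\forall q\in\mathcal M. \tag{1.1}$$

Its solution set is written $EP(\mathcal M,\mathcal L)$. For Lipschitz-type bifunctions, a standard tool is the extragradient method of [7, 19], which solves two strongly convex subproblems per step.

The *fixed-point problem* for $\mathcal T:\mathcal Y\to\mathcal Y$ asks for a point of $\operatorname{Fix}(\mathcal T)=\{s:\mathcal Ts=s\}$. Constraints often take this form, which leads to the set and the point

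$$\Omega=EP(\mathcal M,\mathcal L)\cap\operatorname{Fix}(\mathcal T),\qquad s^*=P_\Omega(0).$$

Strongly convergent methods for finding a point of $\Omega$ were given by Vuong et al. [22] and Hieu [10]. Panyanak et al. [17] compute an inertial extragradient point $v_k$ with an adaptive step size and then set

$$s_{k+1}=(1-\wp_k-\Im_k)v_k+\wp_k\mathcal Tv_k,\qquad \Im_k\to0,\quad\sum_k\Im_k=\infty. \tag{1.2}$$

Their main result [17, Theorem 3.4] asserts that $s_k\to s^*$ and gives no rate. Other recent work treats nonmonotone bifunctions [6] or countable systems [21].

The scheme (1.2) is slow even on easy problems: if $s^*\ne0$, then $\sum_k\|s_k-s^*\|=\infty$ (Proposition 5.1). The known alternatives have other limitations.

- Without anchoring, extragradient methods converge linearly under an error bound [20], but their limit need not be $s^*$.
- Haugazeau's method [1, 9] does select $s^*$. Under linear regularity, Pang [16] obtained for it the sublinear rate $O(1/k)$ in the objective value.
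- Dykstra's method converges linearly for a polyhedron [5], but it must be given the defining half-spaces. The usual guarantees for ellipsoid methods [13] require finite dimension.
- The closest fast methods come from nonsmooth minimization. Davis and Jiang [4] obtain a nearly linear rate under an active-manifold condition. Zhang and Sra [23] obtain linear rates for piecewise smooth functions by storing enough cuts. Both use values and subgradients of the function being minimized.

In our setting $\Omega$ is known only through $\mathcal L$ and $\mathcal T$. One step produces a half-space containing $\Omega$, whose normal need not be the gradient of any constraint describing $\Omega$.

We show that fast convergence to $s^*$ is still possible. One algorithm with fixed memory has all the guarantees in the following table.

| Hypotheses (cumulative) | Error $\Vert s_k-s^*\Vert$ (Theorem 3.4) | Lower bound after $k$ evaluations of $\mathcal T$ (Theorem 5.2) |
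|---|---|---|
| Those of [17] | tends to $0$ | |
| Local error bound | $O(k^{-1/2})$ | $c\,k^{-1/2}\log^{-2}(k+1)$ |
| Locally, finitely many smooth constraints with a Slater condition | $O(e^{-c\sqrt k})$ | $2^{-\sqrt{2k}-3}$ |
| These constraints are affine | $O(e^{-ck})$ | $2^{-k-1}$ |

The lower bounds are worst-case bounds for deterministic linear-span methods. The first two upper bounds follow from known arguments for Haugazeau's method. To our knowledge, the last two upper bounds and the root-exponential lower bound are new.

Several ingredients come from earlier work:

- geometrically decreasing steps for sharp problems, from Shor and Goffin [8];
- sums of cuts as dual bounds, as in [15];
- the description of identifiable sets by a gap in the slope, from Lewis and Tian [12];
- resisting oracles and chain functions, from [13, 14].

The new device is to run a Mann-type iteration with geometrically decreasing anchoring weights at several widely separated scales. At one of these scales the solution set is almost a cone, and the sum of the cuts produced there is very accurate.

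Section 2 collects auxiliary facts. Section 3 contains the algorithm and the main theorem, and Section 4 gives applications. Section 5 presents the examples that establish the lower bounds.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(x,R)$ for a closed ball, and $f=\frac12\|\cdot\|^2$. For $x,y\in\mathcal Y$ and $a\in\mathbb R$,

$$\|(1-a)x+ay\|^2=(1-a)\|x\|^2+a\|y\|^2-a(1-a)\|x-y\|^2. \tag{2.1}$$

Let $C$ be nonempty, closed and convex. For $q\in C$, the metric projection satisfies

$$\langle x-P_Cx,q-P_Cx\rangle\le0,\qquad \|P_Cx-q\|^2\le\|x-q\|^2-\|x-P_Cx\|^2. \tag{2.2}$$

For $s\in\mathcal Y$ put

$$\mathcal Q(s)=\{q:\langle s,q-s\rangle\ge0\}=\{q:\|q-s\|^2\le\|q\|^2-\|s\|^2\}. \tag{2.3}$$

By (2.2), $C\subset\mathcal Q(P_C(0))$.

**Definition 2.1** The *normal cone* of $C$ at $z\in C$ is $\mathcal N_C(z)=\{\nu:\langle\nu,q-z\rangle\le0\ \forall q\in C\}$. The *slope* at $z$ is
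$$\vartheta_C(z)=\operatorname{dist}\bigl(0,z+\mathcal N_C(z)\bigr).$$

For $q\in C$ and $\xi\in z+\mathcal N_C(z)$ we have

$$f(z)-f(q)\le\langle z,z-q\rangle\le\langle\xi,z-q\rangle,\qquad\text{so}\quad \langle z,z-q\rangle\le\vartheta_C(z)\|z-q\|. \tag{2.4}$$

**Lemma 2.2** *Let $\sigma>0$ and $\mathcal F=\{z\in C:\vartheta_C(z)\le\sigma\}$. If $z\in C$, $q\in\mathcal F$ and $\theta=\vartheta_C(q)$, then*
$$(\sigma-\theta)\operatorname{dist}(z,\mathcal F)\le f(z)-f(q)+\theta\|z-q\|.$$

*Proof* Put $D=\operatorname{dist}(z,\mathcal F)$. If $D=0$, apply (2.4) at $q$. Otherwise let $\mu=D/\sigma$ and $z'=P_C(z/(1+\mu))$. By (2.2), $(z-z')/\mu\in z'+\mathcal N_C(z')$.

If $\|z-z'\|<D$, then $\vartheta_C(z')<\sigma$, so $z'\in\mathcal F$, contrary to the definition of $D$. Hence $\|z-z'\|\ge D=\mu\sigma$. Applying (2.4) at $z'$ and then at $q$ gives
$$\sigma\|z-z'\|\le\frac{\|z-z'\|^2}{\mu}\le f(z)-f(z')\le f(z)-f(q)+\theta\bigl(\|z-q\|+\|z-z'\|\bigr).$$
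Rearrange and use $\|z-z'\|\ge D$ again. □

**Lemma 2.3** *Let $F:\mathcal M\to\mathbb R$ be convex and lower semicontinuous, $x\in\mathcal Y$ and $\delta>0$. The minimizer $u_\delta$ of $\delta F+\frac12\|x-\cdot\|^2$ over $\mathcal M$ is characterized by*

$$\delta\bigl(F(q)-F(u_\delta)\bigr)\ge\langle x-u_\delta,q-u_\delta\rangle,\quad\forall q\in\mathcal M. \tag{2.5}$$

*Moreover, $\|x-u_1\|\le\max\{1,1/\delta\}\|x-u_\delta\|$.*

*Proof* The characterization is standard [2]. Put $\alpha=x-u_1$ and $\alpha'=x-u_\delta$. Adding (2.5) for the two minimizers yields
$$0\ge\langle\alpha-\alpha'/\delta,\alpha-\alpha'\rangle\ge(\|\alpha\|-\|\alpha'\|/\delta)(\|\alpha\|-\|\alpha'\|),$$
which gives the estimate. □

**Lemma 2.4** (Multiplier rule; see [2]) *Let $E$ be a closed affine subspace with direction $V$. Let $C=\{x\in E:g_i(x)\le0,\ i=1,\dots,m\}$, where the $g_i:\mathcal Y\to\mathbb R$ are convex and Fréchet differentiable. If some point of $E$ satisfies all the inequalities strictly, then for $z\in C$,*
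$$\mathcal N_C(z)=V^\perp+\Bigl\{\sum_{i:\,g_i(z)=0}\mu_i\nabla g_i(z):\mu_i\ge0\Bigr\}.$$

**Lemma 2.5**

(a) (Hoffman [11]) *If finitely many continuous affine inequalities on a Hilbert space are consistent, then the distance to their solution set is at most a constant times the largest violation.*

(b) (Robinson [18]) *If $F:\mathbb R^n\to\mathbb R^n$ is continuous and piecewise affine, with finitely many polyhedral pieces, then near each zero of $F$ the distance to $F^{-1}(0)$ is at most a constant times $\|F(x)\|$.*

Part (a) reduces to the finite-dimensional statement by projecting onto the span of the normals.

## 3 Main results

Throughout, $\mathcal L(x,\cdot)$ is convex and lower semicontinuous, as is implicit in the treatment of the subproblems in [17]. The hypotheses listed there are the following.

($\mathcal L1$) $\Omega\ne\emptyset$.

($\mathcal L2$) For $x,y\in\mathcal M$, $\mathcal L(x,y)\ge0$ implies $\mathcal L(y,x)\le0$.

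($\mathcal L3$) There are $c_1,c_2>0$ such that, for $x,y,z\in\mathcal M$,
$$\mathcal L(x,z)\le\mathcal L(x,y)+\mathcal L(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

($\mathcal L4$) If $x_k\rightharpoonup x$ in $\mathcal M$, then $\limsup_k\mathcal L(x_k,y)\le\mathcal L(x,y)$ for all $y\in\mathcal M$.

($\mathcal L5$) $\mathcal T$ is $\rho$-demicontractive for some $\rho\in[0,1)$, that is,
$$\|\mathcal Tx-q\|^2\le\|x-q\|^2+\rho\|x-\mathcal Tx\|^2,\quad\forall x\in\mathcal Y,\ q\in\operatorname{Fix}(\mathcal T).$$
Also, $I-\mathcal T$ is demiclosed at zero: $x_k\rightharpoonup x$ and $x_k-\mathcal Tx_k\to0$ imply $\mathcal Tx=x$.

Lemma 3.1 shows that $\Omega$ is then closed and convex. We write $d(x)=\operatorname{dist}(x,\Omega)$ and $\vartheta=\vartheta_\Omega$. For $x\in\mathcal M$, let $U(x)$ minimize $\mathcal L(x,\cdot)+\frac12\|x-\cdot\|^2$ over $\mathcal M$.

Two further conditions are used only for the rates. We may take the same $R>0$ in both.

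($\mathcal L6$) *Local error bound.* There is $\gamma>0$ such that
$$d(x)\le\gamma\bigl(\|x-U(x)\|+\|x-v\|+\|v-\mathcal Tv\|\bigr),\quad\forall x,v\in\mathcal M\cap B(s^*,R).$$

($\mathcal L7$) *Finitely many constraints.* Within $B(s^*,R)$, the set $\Omega$ coincides with
$$\Omega'=\{x\in E:g_i(x)\le0,\ i=1,\dots,m\}.$$
Here $E$ is a closed affine subspace, $m\ge0$, and the $g_i:\mathcal Y\to\mathbb R$ are convex with gradients that are Lipschitz on bounded sets. Some point of $\Omega'$ satisfies all the nonaffine inequalities strictly.

For Lipschitz $\mathcal T$, it suffices to check ($\mathcal L6$) with $v=x$. Both the dimension and the codimension of $E$ may be infinite.

The algorithm is built from an extragradient step followed by a Mann step.

**Basic step** $(t,r)=\mathcal S(w)$. Fix $\tau\in(0,1)$ and $\wp\in(0,1-\rho)$. Given $w\in\mathcal Y$ and the current step size $\delta$, put $x=P_{\mathcal M}w$ and compute
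$$u=\arg\min_{q\in\mathcal M}\Bigl\{\delta\mathcal L(x,q)+\tfrac12\|x-q\|^2\Bigr\},\qquad v=\arg\min_{q\in\mathcal M}\Bigl\{\delta\mathcal L(u,q)+\tfrac12\|x-q\|^2\Bigr\}.$$
Halve $\delta$ and recompute $u,v$ as long as the following test fails:

$$2\delta\bigl[\mathcal L(x,v)-\mathcal L(x,u)-\mathcal L(u,v)\bigr]\le\tau\bigl(\|x-u\|^2+\|v-u\|^2\bigr). \tag{3.1}$$

Keep the accepted $\delta$ for the next call. Return $t=(1-\wp)v+\wp\mathcal Tv$ and the number $r\ge0$ defined by
$$r^2=\|w-x\|^2+(1-\tau)\bigl(\|x-u\|^2+\|v-u\|^2\bigr)+\wp(1-\rho-\wp)\|v-\mathcal Tv\|^2.$$

The method has a main sequence $\{s_k\}$ and an auxiliary point $y$. The cuts generated along the path of $y$ are added up in a single affine function $\psi$.

**Algorithm 1** (Hybrid extragradient method with multiscale anchoring)

*STEP 0:* Choose $\delta=\delta_1>0$. Set $s_1=0$, $k=n=1$ and $(t_1,r_1)=\mathcal S(s_1)$.

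*STEP 1* (start of a cycle): If $r_k=0$, STOP. Otherwise let $16^i$ be the largest power of $16$ dividing $n$, and set
$$\bar s=y=s_k,\qquad\varepsilon=\min\{r_k,\tfrac12\},\qquad N=2^{i+1},\qquad\lambda=1-N^{-2}.$$
Let $p$ be the least integer with $\lambda^p\le\varepsilon^{16}$.

*STEP 2* (sweeps): For $j=0,\dots,N$, set $\psi\equiv0$ and then carry out the following iteration for $l=0,\dots,2p-1$.

(a) Compute
$$a=\varepsilon\lambda^{jp+l},\qquad w=(1-a)y,\qquad(y^+,r)=\mathcal S(w).$$
Replace $\psi$ by $\psi+\langle y^+-w,\cdot-w\rangle$ and $y$ by $y^+$.

(b) Let $s_{k+1}$ be the projection of $0$ onto
$$C_k=\mathcal Q(\bar s)\cap\mathcal Q(s_k)\cap\{q:\|t_k-q\|^2\le\|s_k-q\|^2-r_k^2\}\cap\{q:\psi(q)\ge0\}.$$
Compute $(t_{k+1},r_{k+1})=\mathcal S(s_{k+1})$ and set $k:=k+1$.

*STEP 3* (end of the cycle): If $r_k>\varepsilon^3$, set $n:=n+1$. Return to *STEP 1*.

An iteration uses two basic steps and one projection onto an intersection of at most four half-spaces. It therefore costs more than an iteration of (1.2), but the number of stored vectors is fixed.

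The first lemma contains everything that we need to know about the basic step.

**Lemma 3.1** *Assume ($\mathcal L1$)–($\mathcal L5$). The step size is halved only finitely often in total, and $\Omega$ is closed and convex. There is $C_0>0$ such that the outputs $(t,r)=\mathcal S(w)$ have the following properties.*

(a) *For all $q\in\Omega$, $\|t-q\|^2\le\|w-q\|^2-r^2$ and $\langle t-w,q-w\rangle\ge0$.*

(b) *$r\le d(w)$ and $\|t-w\|\le C_0r$.*

(c) *If $w_j\rightharpoonup\hat s$ and the corresponding numbers $r$ tend to $0$, then $\hat s\in\Omega$.*

(d) *Under ($\mathcal L6$), there is $\kappa>0$ such that $d(w)\le\kappa r$ whenever $w\in B(s^*,R)$.*

*Proof* By ($\mathcal L3$), the test (3.1) holds when $2\delta\max\{c_1,c_2\}\le\tau$. So there are finitely many halvings, and $\delta$ is bounded away from zero.

Apply (2.5) to $u$ with test point $v$, and to $v$ with test point $q\in\mathcal M$. Adding the results and using (3.1), we get

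$$\delta\mathcal L(u,q)\ge\langle x-v,q-v\rangle+\langle x-u,v-u\rangle-\tfrac\tau2\bigl(\|x-u\|^2+\|v-u\|^2\bigr). \tag{3.2}$$

For $q\in\Omega$, the left side is nonpositive by ($\mathcal L2$). Expanding the inner products gives

$$\|v-q\|^2\le\|x-q\|^2-(1-\tau)\bigl(\|x-u\|^2+\|v-u\|^2\bigr). \tag{3.3}$$

By (2.1) and ($\mathcal L5$),
$$\|t-q\|^2\le\|v-q\|^2-\wp(1-\rho-\wp)\|v-\mathcal Tv\|^2.$$
Together with (2.2), these prove the first inequality in (a). That inequality implies $2\langle t-w,q-w\rangle\ge\|t-w\|^2$ and $r\le d(w)$.

Each of $\|w-x\|$, $\|x-u\|$, $\|u-v\|$ and $\|v-\mathcal Tv\|$ is at most a constant times $r$. This completes (b).

In (c), it follows that the points $u$ and $v$ converge weakly to $\hat s\in\mathcal M$ and that the right side of (3.2) tends to zero. Conditions ($\mathcal L4$) and ($\mathcal L5$) then give $\hat s\in\Omega$.

The first inequality in (a) defines a closed convex set of points $q$ that contains $\Omega$. If $w\notin\Omega$, then $r>0$ by (c), so this set excludes $w$. Hence $\Omega$ is an intersection of closed convex sets.

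For (d), both $x$ and $v$ lie in $B(s^*,R)$ by (2.2) and (3.3). Now use ($\mathcal L6$) and the estimate in Lemma 2.3. □

The next lemma describes the geometry of $\Omega$. Its main point is that a slope below a fixed threshold is bounded by a multiple of the distance to $s^*$.

**Lemma 3.2** *Assume ($\mathcal L1$)–($\mathcal L5$) and ($\mathcal L7$). After some affine constraints are absorbed into $E$, there are $C_1>0$, $L\ge1$ and $\sigma\in(0,1]$ such that:*

(a) *$d(x)\le C_1\max\{0,g_1(x),\dots,g_m(x)\}$ for $x\in E\cap B(s^*,R)$;*

(b) *if $z\in\Omega$ and $\vartheta(z)\le\sigma$, then $\vartheta(z)\le L\|z-s^*\|$.*

*If all the $g_i$ are affine, one can take $L=1$.*

*Proof* A constraint that vanishes on all of $\Omega'$ is affine, by ($\mathcal L7$). Absorb all such constraints into $E$ as equations. Each remaining constraint is negative somewhere on $\Omega'$. By averaging such points and moving towards $s^*$, we find $x^0\in E\cap B(s^*,R)$ and $\gamma_0>0$ with $g_i(x^0)\le-\gamma_0$ for all $i$.

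(a) Let $\mu$ denote the maximum in (a). By convexity, $x+\frac{\mu}{\mu+\gamma_0}(x^0-x)\in\Omega$. So we may take $C_1=2R/\gamma_0$.

(b) Let $V$ be the direction of $E$, and let $I(z)=\{i:g_i(z)=0\}$. For $I\subset I(s^*)$ define
$$\vartheta_I(x)=\min_{\mu_i\ge0}\Bigl\|P_V\Bigl(x+\sum_{i\in I}\mu_i\nabla g_i(x)\Bigr)\Bigr\|.$$
For $i\in I(s^*)$ and $x$ near $s^*$, convexity and continuity give $\langle\nabla g_i(x),s^*-x^0\rangle\ge\gamma_0/2$. Also, any minimizer satisfies $\|P_V\sum_i\mu_i\nabla g_i(x)\|\le2\|x\|$. Since $s^*-x^0\in V$, the minimizing multipliers are uniformly bounded near $s^*$.

Insert a minimizer for $x$ into the problem for $s^*$, and conversely. This gives, for $x$ near $s^*$,

$$|\vartheta_I(x)-\vartheta_I(s^*)|\le L\|x-s^*\|, \tag{3.4}$$

with $L=1$ when the gradients are constant.

For $z\in\Omega$, (2.2) and (2.4) give $\|z-s^*\|^2\le\langle z,z-s^*\rangle\le\vartheta(z)\|z-s^*\|$. Thus $\vartheta(z)\le\sigma$ implies $\|z-s^*\|\le\sigma$. For small $\sigma$ we then have $I(z)\subset I(s^*)$, and $\vartheta(z)=\vartheta_{I(z)}(z)$ by Lemma 2.4. By (3.4),
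$$\vartheta_{I(z)}(s^*)\le(1+L)\sigma.$$
Choose $\sigma$ so that $(1+L)\sigma$ is smaller than every positive member of the finite set $\{\vartheta_I(s^*)\}$. Then $\vartheta_{I(z)}(s^*)=0$, and (3.4) proves (b). □

With this $\sigma$, put
$$\mathcal F=\{z\in\Omega:\vartheta(z)\le\sigma\},\qquad D(y)=\operatorname{dist}(y,\mathcal F),\qquad\beta=\|s^*\|+1.$$
Note that $s^*\in\mathcal F$. We now estimate the effect of an anchored step on $D$.

**Lemma 3.3** *Assume ($\mathcal L1$)–($\mathcal L7$). Put $R_1=\min\{1,R/2,\sigma/(8L)\}$ and $K=(4\kappa^2+5)\beta^2$, and let $y\in B(s^*,R_1)$.*

(a) *If $\|y\|\le\|s^*\|$ and $(t,r)=\mathcal S(y)$, then $\sigma D(y)\le Kr$.*

(b) *If $0<a\le R_1/\beta$ and $(y^+,r)=\mathcal S((1-a)y)$, then*
$$D(y^+)^2\le D(y)^2-\sigma aD(y)+Ka^2.$$

*Proof* Consider points $q\in\mathcal F$ with $\|y-q\|\le\|y-s^*\|$. The infimum of $\|y-q\|$ over these points is $D(y)$. By Lemma 3.2, each of them satisfies $\vartheta(q)\le2LR_1\le\sigma/4$.

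Apply Lemma 2.2 to $z=P_\Omega y$. Since $\|z\|\le\beta$, we have $f(z)\le f(y)+\beta d(y)$. Using also $\sigma\le\beta$, we obtain

$$f(y)-f(q)\ge\tfrac{3\sigma}4D(y)-\tfrac\sigma4\|y-q\|-2\beta d(y). \tag{3.5}$$

(a) Here $f(y)\le f(q)$. Letting $\|y-q\|\to D(y)$ gives $\sigma D(y)\le4\beta\kappa r\le Kr$.

(b) The point $w=(1-a)y$ lies in $B(s^*,R)$, so $d(y)\le\kappa r+a\beta$. By Lemma 3.1(a), the inequality $\langle y,y-q\rangle\ge f(y)-f(q)$, and (3.5),
$$\begin{aligned}D(y^+)^2&\le\|y-q\|^2-2a\langle y,y-q\rangle+a^2\beta^2-r^2\\&\le\|y-q\|^2-\tfrac{3\sigma a}2D(y)+\tfrac{\sigma a}2\|y-q\|+4a\beta\kappa r-r^2+5a^2\beta^2.\end{aligned}$$
Use $4a\beta\kappa r-r^2\le4a^2\beta^2\kappa^2$ and let $\|y-q\|\to D(y)$. □

We can now state the main theorem.

**Theorem 3.4** *Assume ($\mathcal L1$)–($\mathcal L5$), and let $s^*=P_\Omega(0)$. If Algorithm 1 stops, it stops at $s^*$. Otherwise the following hold, with constants $C,c>0$ that depend on the problem and on $\tau,\wp,\delta_1$.*

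(i) *$s_k\to s^*$ strongly.*

(ii) *Under ($\mathcal L6$), $\|s_k-s^*\|\le Ck^{-1/2}$.*

(iii) *Under ($\mathcal L6$) and ($\mathcal L7$), $\|s_k-s^*\|\le Ce^{-c\sqrt k}$.*

(iv) *Under ($\mathcal L6$) and ($\mathcal L7$) with all $g_i$ affine, $\|s_k-s^*\|\le Ce^{-ck}$.*

*Proof* Put $G_k=\|s^*\|^2-\|s_k\|^2$.

**Claim 1:** *Assertion* (i) *holds.*

We have $\mathcal Q(s_1)=\mathcal Y$ and $C_k\subset\mathcal Q(s_{k+1})$. By Lemma 3.1(a) and induction, $\Omega\subset C_k$ for every $k$. In particular, the algorithm is well defined.

The third set in the definition of $C_k$ gives $\|s_{k+1}-s_k\|\ge r_k$. Since $s^*$ and $s_{k+1}$ lie in $\mathcal Q(s_k)$, (2.3) yields

$$\|s_k-s^*\|^2\le G_k,\qquad r_k^2\le G_k-G_{k+1}\le G_k. \tag{3.6}$$

If $r_k=0$, then $s_k\in\Omega$ and $\|s_k\|\le\|s^*\|$, so $s_k=s^*$. By (3.6), the iterates then stay at $s^*$ and the algorithm stops at the next test in STEP 1. From now on assume that it never stops, so that $r_k>0$ and $G_k>0$ for all $k$.

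By (3.6), $\{s_k\}$ is bounded and $r_k\to0$. Each weak cluster point lies in $\Omega$, by Lemma 3.1(c), and has norm at most $\|s^*\|$. Hence $s_k\rightharpoonup s^*$. Weak lower semicontinuity of the norm gives $G_k\to0$, and (i) follows from (3.6).

**Claim 2:** *Assertion* (ii) *holds.*

We have $\|s^*\|\le\|s_k\|+d(s_k)$. Hence, with $\Gamma=2\kappa\beta$, Lemma 3.1(d) gives

$$G_k\le\Gamma r_k\quad\text{for all large }k. \tag{3.7}$$

Therefore $1/G_{k+1}-1/G_k\ge r_k^2/G_k^2\ge\Gamma^{-2}$ for large $k$, and $G_k=O(1/k)$.

For the rest of the proof assume ($\mathcal L6$) and ($\mathcal L7$). Fix $N_0=2^{i_0+1}$, with $i_0\ge0$, such that

$$N_0>m,\qquad\sigma N_0\ge K+2. \tag{3.8}$$

The algorithm uses $N=N_0$ whenever $n\equiv16^{i_0}\pmod{16^{i_0+1}}$.

In Claims 3 and 4 we consider a sufficiently late cycle with $N=N_0$. By Claim 1, $\bar s$ is then as close to $s^*$, and $\varepsilon$ as small, as we wish. Constants in $O(\cdot)$ may depend on $N_0$, but not on the cycle. Write
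$$\eta=\lambda^p\le\varepsilon^{16},\qquad h_j=\varepsilon\eta^j.$$
Let $y^j$ be the auxiliary point at the start of sweep $j$, and let $y^{N+1}$ be its value at the end of the cycle.

**Claim 3:** *At each auxiliary step,*

$$D(y)\le Na,\qquad\|w-y\|+\|y^+-w\|=O(a). \tag{3.9}$$

*Moreover, $D(y^j)\le Nh_j\eta$ for $1\le j\le N+1$. The auxiliary path from $y^j$ to the end of the cycle has length $O(h_j)$.*

Initially, $D(\bar s)\le K\varepsilon/\sigma\le N\varepsilon$ by Lemma 3.3(a). Suppose that $D(y)\le Na$ and $y\in B(s^*,R_1)$. Then $\|w-y\|\le\beta a$ and $r\le d(w)\le(N+\beta)a$. Lemma 3.1(b) now gives the second estimate in (3.9).

The bound in Lemma 3.3(b) is convex in $D(y)\in[0,Na]$, so it is largest at an endpoint. By (3.8) and $\sigma\le1$,
$$D(y^+)^2\le a^2\max\{K,\ N^2-\sigma N+K\}\le(N^2-2)a^2\le(N\lambda a)^2.$$
This propagates the first estimate within a sweep. At the end of sweep $j$ it gives $D(y^{j+1})\le Nh_j\eta^2=Nh_{j+1}\eta$, so the estimate also holds at the start of the next sweep.

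The weights from sweep $j$ onwards sum to at most $2N^2h_j$, which bounds the length of the path. In particular, every point reached in the induction lies within $O(\varepsilon)$ of $\bar s$. In a late cycle it therefore lies in $B(s^*,R_1)$, and the induction closes.

**Claim 4:** *There are an iterate $s'$ produced in the cycle, a point $z\in\mathcal F$ with $\|z-\bar s\|=O(\varepsilon)$, and a vector $\xi$ such that*

$$\|\xi\|^2\le L^2\|z-s^*\|^2+O(\sqrt\eta), \tag{3.10}$$

$$\|s'\|^2\ge\|z\|^2+2\langle\xi,s'-z\rangle+\|s'-z\|^2-O(\eta). \tag{3.11}$$

For $1\le j\le N+1$, choose $z_j\in\mathcal F$ with $\|y^j-z_j\|\le2Nh_j\eta$. Put $\bar z=z_{N+1}$.

We first select a scale. The $N$ intervals
$$\bigl(h_j\eta^{1/2},\ h_j\eta^{-1/2}\bigr],\qquad j=1,\dots,N,$$
are disjoint. Since $N>m$, one of them contains none of the slacks $-g_i(\bar z)$. Fix such a $j$, and write
$$h=h_j\le\eta,\qquad z=z_j,\qquad e=z-\bar z.$$
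By Claim 3, $\|z-\bar s\|=O(\varepsilon)$, $\|e\|=O(h)$ and $\|y^{j+1}-\bar z\|=O(h\eta)$.

Next we compute the function $\psi$ at the end of sweep $j$. With sums taken over this sweep, put $A=\sum a\in[h,N^2h]$ and $\nu=\sum(y^+-w)$. All points $y$ and $w$ of the sweep lie within $O(h)$ of $z$, and $\sum\|y^+-w\|=O(h)$. Since $y^+-w=y^+-y+ay$,

$$\nu=y^{j+1}-y^j+\sum ay=Az-e+O(h\eta),\qquad\|\nu\|=O(h), \tag{3.12}$$

$$\psi(q)=\langle\nu,q-z\rangle+O(h^2). \tag{3.13}$$

The remainder in (3.13) does not depend on $q$.

We now prolong the segment from $\bar z$ through $z$. Let $x=\bar z+\mu e\in E$, where $\mu=c_0\eta^{-1/2}$ and $c_0\in(0,1]$ is a constant chosen below. Since $\mu\|e\|=O(\sqrt\eta)$, we have $x\in B(s^*,R)$. By the choice of $j$, each constraint is of one of two kinds.

- Suppose that $-g_i(\bar z)>h\eta^{-1/2}$. Then $g_i(x)\le-h\eta^{-1/2}+C_2\mu h$, with $C_2$ independent of $c_0$ and of the cycle. Taking $c_0\le1/C_2$ gives $g_i(x)\le0$.
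- Suppose that $-g_i(\bar z)\le h\eta^{1/2}$. By convexity, $\langle\nabla g_i(\bar z),e\rangle\le g_i(z)-g_i(\bar z)\le h\eta^{1/2}$. Since the gradient is Lipschitz and $h\le\eta$,
$$g_i(x)\le\mu h\eta^{1/2}+O(\mu^2h^2)=O(h).$$

By Lemma 3.2(a), $d(x)=O(h)$. Thus $q=P_\Omega x$ satisfies $q-z=\mu e+O(h)$. Since $\psi\ge0$ on $\Omega$, (3.13) gives $\mu\langle\nu,e\rangle\ge-O(h^2)$. Inserting (3.12) and using (2.4), we find
$$\|e\|^2\le A\langle z,z-\bar z\rangle+O(h^2\sqrt\eta)\le A\vartheta(z)\|e\|+O(h^2\sqrt\eta).$$
Because $2A\vartheta(z)\|e\|\le A^2\vartheta(z)^2+\|e\|^2$ and $A\ge h$, it follows that
$$\|e/A\|^2\le\vartheta(z)^2+O(\sqrt\eta).$$

Define $\xi=z-\nu/A$. By (3.12), $\xi=e/A+O(\eta)$, so (3.10) follows from Lemma 3.2(b).

Let $s'$ be the iterate produced by the last iteration of sweep $j$. Then $\psi(s')\ge0$. Dividing (3.13) by $A$ gives $\langle z-\xi,s'-z\rangle\ge-O(\eta)$. Expanding $\|s'\|^2$ about $z$ now proves (3.11).

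**Claim 5:** *Assertion* (iv) *holds.*

Here $L=1$. Since $z\in\Omega\subset\mathcal Q(s^*)$, we have $\|z\|^2\ge\|s^*\|^2+\|z-s^*\|^2$. Hence (3.10) and (3.11) give
$$\|s'\|^2\ge\|z\|^2-\|\xi\|^2-O(\eta)\ge\|s^*\|^2-O(\varepsilon^8).$$
By (3.6), the residual at the end of the cycle is $O(\varepsilon^4)$, and so is at most $\varepsilon^3$ in a late cycle. Thus no sufficiently late cycle with $N=N_0$ increases $n$.

If $n$ were unbounded, it would pass through every integer, and infinitely many cycles with $N=N_0$ would increase it. Hence $n$ is eventually constant. From some cycle on, $N$ is therefore constant (possibly different from $N_0$), and successive cycles satisfy $\varepsilon_{\rm next}\le\varepsilon^3$.

Since $-\log\lambda\ge N^{-2}$, the number of iterations in any cycle is

$$2(N+1)p\le51N^3\log(1/\varepsilon). \tag{3.14}$$

Eventually $\log(1/\varepsilon)$ at least triples from one cycle to the next. So an iteration $k$ in a late cycle with parameter $\varepsilon$ satisfies $k=O(\log(1/\varepsilon))$. By (3.7) and the monotonicity of $\{G_k\}$, it also satisfies $G_k\le\Gamma\varepsilon$. With (3.6), this proves (iv).

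**Claim 6:** *Assertion* (iii) *holds.*

In a late cycle with $N=N_0$, put $G=\|s^*\|^2-\|\bar s\|^2$ and $\Delta=\|s'\|^2-\|\bar s\|^2$. By (3.6),
$$\sqrt\eta\le\varepsilon^2\le\Delta\le G.$$
Since $s'\in\mathcal Q(\bar s)$, we have $\|s'-\bar s\|^2\le\Delta$, and hence $\|s'-z\|=O(\sqrt\Delta)$. Also $\|z-s^*\|=O(\sqrt G)$, so $\|\xi\|=O(\sqrt G)$ by (3.10). Now (3.11) and $\|z\|\ge\|s^*\|$ give
$$G\le\Delta+O(\sqrt{G\Delta})+O(\eta)=O(\sqrt{G\Delta}).$$
Thus $\Delta\ge c'G$ for a constant $c'\in(0,1)$. Every such cycle multiplies the gap by at most $1-c'$.

Fix a large $k$, put $\Lambda=\log(1/G_k)$, and let $n$ be the current value of the counter. The value $N_0$ recurs periodically in $n$, so the contraction just proved gives $n=O(\Lambda)$. By (3.7), every cycle opened so far has $\log(1/\varepsilon)=O(\Lambda)$. In view of (3.14), it remains to sum $N^3$ over these cycles.

The cycles that increased the counter, together with the current cycle, have distinct counter values. They contribute at most
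$$\sum_{i\ge0}8^{i+1}\frac n{16^i}=16n.$$

A late completed cycle that did not increase the counter reduced the gap from its initial value $G$ to at most
$$\Gamma\varepsilon^3\le\Gamma G^{3/2}\le G^{4/3}.$$
So there are $O(\log\Lambda)$ completed cycles that did not increase the counter. Each of them has $N^3\le8n^{3/4}$.

The sum of $N^3$ is therefore $O(\Lambda)$, and $k=O(\Lambda^2)$. Hence $G_k\le e^{-2c\sqrt k}$ for some $c>0$ and all large $k$. With (3.6), this proves (iii). □

## 4 Applications

We verify ($\mathcal L6$) and ($\mathcal L7$) for several standard models. Let $\varphi=\max\{\varphi_1,\dots,\varphi_\ell\}$, where the $\varphi_i:\mathcal Y\to\mathbb R$ are convex with gradients that are Lipschitz on bounded sets. Assume one of the following.

(A) All the $\varphi_i$ are affine, and $\varphi\le0$ at some point of $EP(\mathcal M,\mathcal L)$.

(B) $\varphi<0$ at some point of $EP(\mathcal M,\mathcal L)$.

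As in [17, Example 5.1], let $\mathcal T$ be the subgradient projection. With a selection $\zeta(x)\in\partial\varphi(x)$, it is given by
$$\mathcal Tx=\begin{cases}x-\dfrac{\varphi(x)}{\|\zeta(x)\|^2}\,\zeta(x),&\varphi(x)>0,\\[2mm]x,&\varphi(x)\le0.\end{cases}$$
It projects $x$ onto a half-space containing $\{\varphi\le0\}$, so it is $0$-demicontractive. On each bounded set, $\varphi$ is Lipschitz and

$$\max\{\varphi(v),0\}\le C\|v-\mathcal Tv\|. \tag{4.1}$$

Since $\varphi$ is weakly lower semicontinuous, ($\mathcal L5$) holds.

**Lemma 4.1** *Assume ($\mathcal L2$)–($\mathcal L4$) and either (A) or (B). Suppose that $S=EP(\mathcal M,\mathcal L)$ is the intersection of a closed affine subspace with finitely many closed half-spaces. Suppose also that $\operatorname{dist}(x,S)\le C\|x-U(x)\|$ for $x\in\mathcal M$ near $s^*$. Then ($\mathcal L6$) and ($\mathcal L7$) hold, with affine constraints in case (A).*

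*Proof* Condition ($\mathcal L7$) is immediate. Let $x,v\in\mathcal M$ be near $s^*$, and put $x'=P_Sx$. Then
$$d(x')\le C'\max\{\varphi(x'),0\}.$$
In case (A), this is Lemma 2.5(a) applied within the affine subspace. In case (B), it follows by moving towards the point where $\varphi<0$, as in Lemma 3.2(a). By (4.1) and the Lipschitz continuity of $\varphi$,
$$d(x)\le\|x-x'\|+C''\bigl(\|x'-x\|+\|x-v\|+\|v-\mathcal Tv\|\bigr).$$
This gives ($\mathcal L6$). □

The first corollary concerns the Nash–Cournot model used in [17, 19].

**Corollary 4.2** *Let $\mathcal M\subset\mathbb R^n$ be a polyhedron, and let*
$$\mathcal L(x,y)=\langle Px+Qy+b,y-x\rangle$$
*be pseudomonotone on $\mathcal M$, with $Q$ symmetric and positive semidefinite. Then Algorithm 1 converges to $s^*$ with error $O(e^{-ck})$ in case (A) and $O(e^{-c\sqrt k})$ in case (B).*

*Proof* The bifunction is continuous and is convex in $y$. Condition ($\mathcal L3$) follows from the identity
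$$\mathcal L(x,z)-\mathcal L(x,y)-\mathcal L(y,z)=\langle(P-Q)(x-y),z-y\rangle.$$
For $x\in\mathbb R^n$, the point $U(x)$ solves a strictly convex quadratic program over $\mathcal M$ whose linear term is affine in $x$. Hence $I-U$ is continuous and piecewise affine. By (2.5), its zero set is $S=EP(\mathcal M,\mathcal L)$.

The set $S$ is convex, by Lemma 3.1 with $\mathcal T=I$. It is also a finite union of polyhedra, so it is a polyhedron. Apply Lemma 2.5(b), Lemma 4.1 and Theorem 3.4. □

For a variational inequality with operator $\mathcal A$, take $\mathcal L(x,y)=\langle\mathcal Ax,y-x\rangle$. The subproblems become
$$u=P_{\mathcal M}(x-\delta\mathcal Ax),\qquad v=P_{\mathcal M}(x-\delta\mathcal Au).$$

**Corollary 4.3** *The conclusions of Corollary 4.2 hold for this bifunction in each of the following settings.*

(a) *$\mathcal M\subset\mathbb R^n$ is a polyhedron, and $\mathcal A:\mathbb R^n\to\mathbb R^n$ is continuous, piecewise affine with finitely many pieces, and pseudomonotone on $\mathcal M$.*

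(b) *$\mathcal M=\mathcal Y$ is any real Hilbert space, and $\mathcal Ax=\mathcal Bx-b$, where $\mathcal B$ is a bounded monotone linear operator with closed range.*

*Proof* In both settings $\mathcal A$ is Lipschitz, which gives ($\mathcal L3$). In (a), $U=P_{\mathcal M}(I-\mathcal A)$ is continuous and piecewise affine, and the preceding proof applies.

In (b), monotonicity gives ($\mathcal L2$). The function $\mathcal L(\cdot,y)$ is concave and continuous, which gives ($\mathcal L4$). The solution set is $S=\mathcal B^{-1}(b)$. Since the range is closed, $\operatorname{dist}(x,S)\le C\|\mathcal Bx-b\|=C\|x-U(x)\|$. Apply Lemma 4.1 and Theorem 3.4. □

## 5 Illustrations

The comparisons in this section are analytical; no numerical experiments are reported. We first show that a change of algorithm is necessary to obtain (iii) or (iv).

**Proposition 5.1** *Assume ($\mathcal L1$)–($\mathcal L5$), with $\mathcal L$ convex and lower semicontinuous in its second argument and of Lipschitz type on the whole space. Let $\{s_k\}$ be an infinite sequence generated by Algorithm 1 of [17]. If $s^*\ne0$, then $\sum_k\|s_k-s^*\|=\infty$.*

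*Proof* Put $e_k=\|s_k-s^*\|$. Let $\varkappa_k=s_k+\ell_k(s_k-s_{k-1})$ be the inertial point of that algorithm, where $0\le\ell_k\le1$. For large $k$, estimates (3.26) and (3.31) of [17] give
$$\|s_{k+1}-s^*+\Im_ks^*\|\le\|v_k-s^*\|\le\|\varkappa_k-s^*\|\le2e_k+e_{k-1}.$$
Hence $\Im_k\|s^*\|\le e_{k+1}+2e_k+e_{k-1}$. Since $\sum_k\Im_k=\infty$, the assertion follows. □

For the lower bounds, take $\mathcal M=\mathcal Y$ and $\mathcal L=0$. A *deterministic linear-span method* evaluates $\mathcal T$ at points $X_1=0,X_2,\dots$. After $k$ evaluations, it chooses its output $\hat X_k$ and its next query deterministically from the answers received, within
$$\operatorname{span}\{X_i-\mathcal TX_i:i\le k\}.$$
Its memory is unrestricted. Our Algorithm 1 is such a method, with two evaluations per iteration. So is (1.2) when started at zero.

**Theorem 5.2** *Let $\mathcal Y=\ell^2\times\ell^2$. For every deterministic linear-span method and each item below, there is a possibly discontinuous mapping $\mathcal T$ such that ($\mathcal L1$)–($\mathcal L6$) hold with $\rho=0$ and the item is true for all $k\ge1$.*

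(a) *$\|\hat X_k-s^*\|\ge c\,k^{-1/2}\log^{-2}(k+1)$, with an absolute constant $c>0$.*

(b) *Condition ($\mathcal L7$) holds with $m=1$, and $\|\hat X_k-s^*\|\ge2^{-\sqrt{2k}-3}$.*

(c) *Condition ($\mathcal L7$) holds with one affine constraint, and $\|\hat X_k-s^*\|\ge2^{-k-1}$.*

*Proof* We give one construction and then specialize it three times. Write $X=(x,J)$ with $x=(x_0,x_1,\dots)$. Let $b_1,b_2,\dots$ be an orthonormal basis of the second factor.

Let $\phi_1,\phi_2,\dots$ be differentiable convex functions of $x$ such that $\partial_0\phi_l\le-1$, $\|\nabla\phi_l\|\le3$, and $g=\sup_l\phi_l$ is finite. Put
$$\Omega=\{(x,0):g(x)\le0\}.$$
Let $\mathcal T$ be the identity on $\Omega$. For $X\notin\Omega$, let $b(X)$ be zero or a unit vector orthogonal to $J$, as specified below. Define $\mathcal TX$ as the projection of $X$ onto the following half-space of points $(x',J')$.

- If $\|J\|\ge g(x)$, in which case $J\ne0$, use
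$$\langle J/\|J\|+b(X),J'\rangle\le0.$$
- If $\|J\|<g(x)$, take the least $l$ with $\phi_l(x)\ge g(x)/2$, and use
$$\phi_l(x)+\langle\nabla\phi_l(x),x'-x\rangle+\langle b(X),J'\rangle\le0.$$

Both half-spaces contain $\Omega$, and in both cases $\|X-\mathcal TX\|\ge\max\{\|J\|,g(x)\}/8$. Increasing $x_0$ by $\max\{g(x),0\}$ and deleting $J$ produces a point of $\Omega$. Hence
$$d(X)\le16\|X-\mathcal TX\|\quad\text{for all }X.$$
It follows that $\operatorname{Fix}(\mathcal T)=\Omega$, that $I-\mathcal T$ is demiclosed at zero, and that ($\mathcal L6$) holds. By (2.2), $\mathcal T$ is $0$-demicontractive.

Now run the method. At its $i$th distinct query outside $\Omega$, set $b(X)=b_i$, and let $\nu_i$ be the normal of the resulting half-space, scaled as written above. This choice is allowed because, by induction, $J\in\operatorname{span}\{b_1,\dots,b_{i-1}\}$ at that query. Set $b(X)=0$ at all points that are never queried. Repeated queries and queries in $\Omega$ do not enlarge the span, so we discard them.

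The second component of $\nu_i$ is $b_i$ plus a vector of norm at most one in $\operatorname{span}\{b_1,\dots,b_{i-1}\}$. If $(x,J)=\sum_{i\le k}\alpha_i\nu_i$, then the $b_i$-coordinate gives $|\alpha_i|\le\|J\|+\sum_{i'>i}|\alpha_{i'}|$. By backward induction,

$$\sum_{i'=i}^k|\alpha_{i'}|\le(2^{k-i+1}-1)\|J\|. \tag{5.1}$$

*Example for* (a). Let $\mu_l$ be proportional to $1/(l\log^2(l+1))$, with $\sum_{l\ge1}\mu_l=1$. Put
$$\phi_l(x)=1+\mu_l-x_0-x_l.$$
The point $x^*=(1,\mu_1,\mu_2,\dots)$ is feasible, and $\langle x^*,x-x^*\rangle=-\sum_l\mu_l\phi_l(x)\ge0$ for every feasible $x$. So $s^*=(x^*,0)$.

Each $\nu_i$ involves at most one coordinate $x_l$ with $l\ge1$. Therefore
$$\|\hat X_k-s^*\|^2\ge\sum_{l>k}\mu_l^2\ge k\mu_{2k}^2,$$
which proves (a).

*Example for* (b). For $i\ge1$, define $H_i$ by $H_i(0)=0$ and $H_i'(t)=\min\{2\max\{t,0\},2^{1-i}\}$. Put
$$\phi_l(x)=\tfrac53-2x_0+\sum_{i=1}^lH_i(x_{i-1}-x_i).$$
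Then $\partial_0\phi_l\in[-2,-1]$ and $|\partial_i\phi_l|\le2^{1-i}$ for $i\ge1$, so the construction applies. The function $g$ is given by the corresponding infinite sum. It is convex, has a Lipschitz gradient, and takes negative values. Thus ($\mathcal L7$) holds with $E=\ell^2\times\{0\}$.

At $x^*=(2^{-l})_{l\ge0}$ we have $g(x^*)=0$ and $\nabla g(x^*)=-x^*$. So $s^*=(x^*,0)$.

Let $k_l$ be the first index $i$ for which $\nu_i$ has a nonzero $x$-coordinate of index at least $l$, with $k_l=\infty$ if there is none. Let $l\ge1$ and $k_{l+1}<\infty$, and consider the query $(x,J)$ numbered $k_{l+1}$. It has $x_i=0$ for $i>l$, so
$$g(x)=\phi_l(x)+H_{l+1}(x_l).$$
Its answer involves a coordinate beyond $l$. By the definition of $\mathcal T$, this forces $\|J\|<g(x)$ and $\phi_l(x)<g(x)/2$. Hence
$$\|J\|<2H_{l+1}(x_l)\le2^{1-l}|x_l|.$$
In particular $x_l\ne0$, so $k_l<k_{l+1}$. All $x$-coordinates of the normals have absolute value at most $2$. Thus (5.1) gives
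$$|x_l|\le2^{k_{l+1}-k_l+1}\|J\|<2^{k_{l+1}-k_l+2-l}|x_l|.$$
It follows that $k_{l+1}-k_l\ge l-1$, and so $k_l\ge1+(l-1)(l-2)/2$.

For $l=\lceil\sqrt{2k}\rceil+2$ we get $k_l>k$. The coordinate $x_l$ of $\hat X_k$ is then zero, and
$$\|\hat X_k-s^*\|\ge2^{-l}\ge2^{-\sqrt{2k}-3}.$$

*Example for* (c). Let $\phi_l(x)=1-x_0$ for all $l$, so that $s^*=((1,0,0,\dots),0)$. Write $\hat X_k=(x,J)$ and $\epsilon=\|\hat X_k-s^*\|$. By (5.1),
$$1-\epsilon\le x_0\le2^k\|J\|\le2^k\epsilon.$$
Hence $\epsilon\ge2^{-k-1}$. □

## 6 Conclusion

Algorithm 1 converges strongly to the minimum-norm common solution under the hypotheses of [17], and it stores a fixed number of vectors. Under a local error bound, it converges linearly when the solution set is locally polyhedral. It converges at the rate $e^{-c\sqrt k}$ when that set is locally described by finitely many smooth convex constraints with a Slater condition. The scheme (1.2) attains neither rate if $s^*\ne0$, and no deterministic linear-span method improves the worst-case order of either exponent.

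The numerical constants in the algorithm were chosen to keep the proof short, and its practical performance has not been tested. The lower bounds use discontinuous mappings, which ($\mathcal L5$) allows. We do not know whether the root-exponential bound remains optimal when $\mathcal T$ is nonexpansive.
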